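# The cost of a structured output disturbance in data-driven iterative learning control of FIR plants

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the offline step of data-driven iterative learning control (ILC), in which the lifted matrix of a plant is estimated from one record of length $T$. The output contains white Gaussian noise of level $\sigma$ and a structured disturbance, namely the free response of an unknown system of order $m$. The disturbance has arbitrary poles and amplitude, but it does not depend on the random, power-limited test input. For finite impulse response (FIR) plants with $n$ taps we obtain three results. 1) Once $T\gtrsim m+n\log n$, the minimax error in operator norm is $\sigma\sqrt{n/T}\,e^{\Theta(mn/T)}$, up to a factor of order $\sqrt{\log n}$. The two orders therefore multiply. 2) Once $T\gtrsim n(m+\log n)$, an efficient eigenvalue-trimming algorithm attains the disturbance-free optimal rate without knowing $m$ or $\sigma$. 3) If $m\gg n$, $mn\gg T\log T$ and $2m/T$ stays bounded away from one, the minimax error is $\sigma\tan(\pi/4+\pi m/(2T))^{(1+o(1))n}$. Up to logarithms, the product $mn$ also determines how much data is needed to compute a uniformly contractive learning gain for well-conditioned FIR plants.

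## 1. Introduction

Iterative learning control (ILC) improves the input of a repeated task by feeding back the tracking error of the last trial through a learning gain. In optimality-based ILC, this gain is computed from the lifted matrix $G$ of the plant. Wang, Hemelhof, Markovsky and Patrinos (2023) estimate $G$ from a single offline record, using the fundamental lemma of Willems et al. (2005) and a low-rank filter. In their experiments the estimate handles a large sinusoidal disturbance better than subspace identification does, although it is not exact. They observe that a structured disturbance amounts to extra dynamics of some order $m$, which is rarely known. If it were known, one could fit a model of order $n+m$ to a plant of order $n$.

This observation suggests that the cost of a structured disturbance is additive, and known results on the two components point the same way. Without the disturbance, an FIR plant with $n$ taps can be estimated with error of order $\sigma\sqrt{n\log n/T}$ (Tu et al., 2017). Without the plant, a sequence of order $m$ can be estimated in white noise almost as well as $m$ free parameters (Ostrovskii, 2024). The first question of this paper is whether the two costs really add. *How long must the record be when nothing is known about the disturbance except a bound on its order?*

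The second question is whether an estimator can be made insensitive to the amplitude of the disturbance without knowing its order. Markovsky et al. (2020) filter structured noise by estimating the dynamics common to several experiments. Gillberg and Gustafsson (2026) treat narrow-band disturbances as outliers in a periodogram. A sufficiently strong tone between two grid frequencies, however, leaks into every frequency bin. The closest finite-sample guarantee known to us is for the prefiltered least squares method of Simchowitz et al. (2019). It covers more general plants than ours, but its phase-rank bound contains a factor that can be exponential in the number of undamped modes. We are not aware of an earlier determination of the minimax error as a function of $m$.

The contributions are listed below. Throughout, the disturbance is fixed before the random test input is drawn. The plant is FIR with $n$ taps unless stated otherwise.

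- An algorithm based on trimmed means of eigenvalues attains the error $O(\sigma\sqrt{n\log n/T})$ when $T\gtrsim n(m+\log n)$. The bound holds for all amplitudes and poles of the disturbance. It extends to every stable plant, with an additional truncation term.
- For $T\gtrsim m+n\log n$, upper and lower bounds show that the minimax error grows as $e^{\Theta(mn/T)}$. The error is finite as soon as $T\ge 2m+21n$, but keeping it below a fixed multiple of $\sigma$ requires $T\gtrsim mn/\log T$.
- The exponent is determined exactly when $m\gg n$, $mn\gg T\log T$ and $2m/T$ stays bounded away from one. The estimators used for this result and the previous one are not claimed to be computationally efficient.
- For well-conditioned plants at a fixed noise level, about $mn$ samples are necessary and sufficient, up to logarithms, for a learning gain whose contraction factor stays away from one on long trials.

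Several ideas are borrowed. The alternation between a robust average on each band and a minimax polynomial fit is due to Kane et al. (2017), who use it for scalar outliers. The use of symmetry against outliers that do not depend on the design follows work on oblivious regression, such as d'Orsi et al. (2021). Here the outliers form a low-rank matrix and may corrupt every entry of the data. The lower bounds start from the classical ill-conditioning of extrapolation across a missing frequency band (see Barnett, 2022). The exact exponent relies on the sharp Remez inequality of Tikhonov and Yuditskii (2020).

Section 2 states the problem. Section 3 constructs the representations, and Section 4 proves the lower bounds and the minimax theorem. Section 5 draws the consequences for ILC. Section 6 gives an example, and Section 7 concludes.

## 2. Problem statement

Consider the single-input single-output system

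$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\tag{1}$$

where $A$ is Schur stable, with Markov parameters $g_l=CA^lB$. For a sequence $h$, write $h(\theta)=\sum_l h_le^{-\mathrm il\theta}$ and $\|h\|_\infty=\max_\theta|h(\theta)|$. Let $G(h)$ be the $N\times N$ lower triangular Toeplitz matrix with first column $(h_0,\dots,h_{N-1})^T$. A trial of length $N$ is described by $y_j=Gu_j+c$, where $G=G(g)$ and $c$ is the initial response.

The offline record consists of $u(0),\dots,u(T-1)$ and

$$\tilde y(t)=y(t+1)+d(t)+w(t),\qquad 0\le t<T.\tag{2}$$

Let $\mathcal D_m$ be the set of real sequences $d(t)=C_dA_d^{\,t}x_d$ with state dimension at most $m$. It contains all sums of $\lfloor m/2\rfloor$ sinusoids, all signals of period $m$ and all polynomial drifts of degree less than $m$.

**Assumption 1.** The initial state $x(0)$ and the disturbance $d\in\mathcal D_m$ are deterministic and unknown. The noise samples $w(t)$ are independent $\mathcal N(0,\sigma^2)$ variables.

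**Assumption 2.** The offline input is drawn independently of $w$ from a law chosen by the user, with $\mathbb E\,u(t)^2\le1$ for every $t$.

Let $\mathcal F_n$ be the set of real impulse responses $(h_0,\dots,h_{n-1})$, realised by a shift register so that $A^n=0$. For $h\in\mathcal F_n$ and $N\ge2n$,

$$\|h\|_\infty/\sqrt2\le\|G(h)\|_2\le\|h\|_\infty .\tag{3}$$

The upper bound holds for every summable $h$ and every $N$. The lower bound follows by applying $G(h)$ to $(e^{\mathrm i\theta t})_{t<N}$, since the last $N-n+1$ outputs are in steady state.

A *procedure* consists of an input law and a map $(u,\tilde y)\mapsto\tilde G$. The *minimax noise gain* $R=R(T,n,m)$ is the infimum of all $\varepsilon$ for which some procedure satisfies

$$\mathbb P\big(\|\tilde G-G\|_2\le\varepsilon\sigma\big)\ge 3/4\qquad\text{for all }g\in\mathcal F_n,\ x(0),\ d\in\mathcal D_m .$$

By scaling, $R$ does not depend on $\sigma>0$. Statements about $R$ assume $3\le n\le T$ and hold for every $N\ge2n$. The goal is to determine $R$.

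Singular values $s_i(\cdot)$ and eigenvalues $\lambda_i(\cdot)$ are listed in decreasing order. The symbols $\mathsf c,\mathsf C$ denote positive absolute constants that may change from line to line. For $0\le\mu<1$, let $\rho(\mu)=\tan\frac{\pi(1+\mu)}4$. With $\mathsf T_k$ the Chebyshev polynomial of degree $k$,

$$\mathsf T_k\Big(\sec\frac{\pi\mu}2\Big)=\frac{\rho(\mu)^k+\rho(\mu)^{-k}}2,\qquad \log\rho(\mu)=\int_0^{\pi\mu/2}\sec x\,dx\ge\frac{\pi\mu}2 .\tag{4}$$

## 3. Data-driven representation

### 3.1. Basic formulation

Fix a warm-up length $\ell\ge1$ and an even integer $P$ with $\ell+2P\le T$. Let $\theta_k=(2k+1)\pi/P$ for $0\le k<P$. The input is the random multisine (Pintelon & Schoukens, 2012)

$$u(\ell+t)=P^{-1/2}\sum_{k=0}^{P-1}\xi_ke^{\mathrm i\theta_kt},\qquad \xi_{P-1-k}=\bar\xi_k,\qquad t\ge-\ell.\tag{5}$$

The variables $\xi_k$ with $k<P/2$ are independent. They are uniform on the unit circle in Sections 3.2 and 3.3, and uniform on the unit disc in Section 3.4. Assumption 2 holds in both cases.

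Let $F$ be the unitary matrix with columns $f_k=P^{-1/2}(e^{\mathrm i\theta_kt})_{0\le t<P}$. For a signal $v$, define the square Hankel matrix $H(v)=[v(\ell+s+t)]_{s,t=0}^{P-1}$ and its transform

$$Z(v)=P^{-1/2}F^*H(v)\bar F .$$

Put $Z=Z(\tilde y)$ and $W=Z(w)$, and let

$$g^{[\ell]}=(g_0,\dots,g_{\ell-1}),\qquad \beta_\ell=\sum_{l\ge\ell}(l-\ell+1)|g_l|,\qquad m'=m+\operatorname{rank}A^\ell .$$

If $g\in\mathcal F_n$ and $\ell=n$, then $\beta_\ell=0$ and $m'=m$. The following lemma shows that in $Z$ the plant is diagonal and the disturbance has low rank.

**Lemma 3.1.** *There are a deterministic matrix $L$ with $\operatorname{rank}L\le m'$ and a matrix $E$ with $\|E\|_2\le\beta_\ell$ such that*

$$Z=\operatorname{diag}\big(g^{[\ell]}(\theta_k)\xi_k\big)+L+W+E .\tag{6}$$

*If $W_I$ consists of $b$ fixed rows of $W$, then $\mathbb E\|W_I\|_F^2=b\sigma^2$ and $\mathbb P(\|W_I\|_F>2\sigma\sqrt b)\le e^{-b/2}$.*

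*Proof.* The signal $v(\ell+t)=e^{\mathrm i\theta_kt}$ has $H(v)=Pf_kf_k^T$. Hence $Z(\cdot)$ maps the multisine (5), delayed by $l$ samples, to $\operatorname{diag}(e^{-\mathrm il\theta_k}\xi_k)$. The taps $l<\ell$ give the first term of (6).

For $l\ge\ell$, the delayed input differs from the delayed multisine in at most $l-\ell$ of the samples used, because the input starts at time zero. Each such sample has modulus at most $\sqrt P$ and occupies one antidiagonal of $H$. So tap $l$ contributes a matrix of norm at most $(1+l-\ell)|g_l|$. These contributions form $E$.

Let $L$ be the transform of $d(t)+CA^{t+1}x(0)$. The Hankel matrices of these two signals factor through $\mathbb R^m$ and through $A^\ell$, which gives the rank bound.

Each column of $H(w)$ has independent entries, so each row of $W$ has expected squared norm $\sigma^2$. Since $\|Z(w)\|_F\le\|w\|_2$, the map $w\mapsto\|W_I\|_F$ is $1$-Lipschitz. By Gaussian concentration, it exceeds its mean by more than $\sigma\sqrt b$ with probability at most $e^{-b/2}$. ∎

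### 3.2. Noise filtering by eigenvalue trimming

A perturbation of low rank moves each eigenvalue by only a few places in the ordered spectrum, whatever its norm. We therefore discard the extreme eigenvalues. Let $b$ be a positive multiple of $8$. For a Hermitian $b\times b$ matrix $S$, and then for a general matrix $M$, define

$$\operatorname{tm}(S)=\frac2b\sum_{i=b/4+1}^{3b/4}\lambda_i(S),\qquad \operatorname{tm}(M)=\operatorname{tm}\Big(\frac{M+M^*}2\Big)+\mathrm i\operatorname{tm}\Big(\frac{M-M^*}{2\mathrm i}\Big).$$

For $z\in\mathbb C$, the definition and Weyl's inequality give

$$\operatorname{tm}(M+zI)=\operatorname{tm}(M)+z,\qquad|\operatorname{tm}(M+M')-\operatorname{tm}(M)|\le\sqrt2\,\|M'\|_2 .\tag{7}$$

**Lemma 3.2.** *Let $M$ be a fixed $b\times b$ matrix with $s_{b/4}(M)\le s$. Let $\Xi$ be diagonal, with independent entries uniform on the unit circle. Then for $x>0$,*

$$\mathbb P\big(|\operatorname{tm}(\Xi^*M)|>4s\sqrt{x/b}\,\big)\le4e^{-x}.$$

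*Proof.* Let $S$ be the Hermitian part of $\Xi^*M$. The Fan–Hoffman inequality states that $\lambda_i((X+X^*)/2)\le s_i(X)$ for every square matrix $X$ (Bhatia, 1997, Chapter III). Applied to $\pm\Xi^*M$, it gives $\lambda_{b/4}(S)\le s$ and $\lambda_{3b/4}(S)\ge-s$ for every $\Xi$.

Changing one entry of $\Xi$ changes $\Xi^*M$ by a matrix of rank at most one. The new Hermitian part $S'$ therefore differs from $S$ by a matrix with at most one positive eigenvalue, so $\lambda_{i+1}(S')\le\lambda_i(S)$. Summing over $i$ gives

$$\operatorname{tm}(S')-\operatorname{tm}(S)\le\frac2b\big(\lambda_{b/4}(S)-\lambda_{3b/4}(S)\big)\le\frac{4s}b .$$

The same bound holds with $S$ and $S'$ exchanged. Moreover $\mathbb E\operatorname{tm}(S)=0$, because $\operatorname{tm}$ is odd and $-\Xi$ has the law of $\Xi$.

By the inequality of McDiarmid (1989), a function of $b$ independent variables with differences at most $a$ deviates from its mean by more than $y$ with probability at most $2e^{-2y^2/(ba^2)}$. Thus $|\operatorname{tm}(S)|\le s\sqrt{8x/b}$ with probability at least $1-2e^{-x}$. The same argument for $-\mathrm iM$ bounds the imaginary part. ∎

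Assume $T\ge385\ell$ and choose

$$J=12\ell,\qquad b=8\Big\lfloor\frac{T-\ell}{32J}\Big\rfloor,\qquad P=2Jb .\tag{8}$$

Then $b\ge\mathsf cT/\ell$. For $0\le j<J$, the *band* $I_j=\{jb,\dots,(j+1)b-1\}$ indexes the frequencies $\theta_k$ in the arc $[j\pi/J,(j+1)\pi/J]$. Let $\varphi_j$ be the midpoint of this arc. A subscript $jj$ denotes the $I_j\times I_j$ block of a matrix, and $\Xi_j=\operatorname{diag}(\xi_k)_{k\in I_j}$. The residual of a candidate $h$ on band $j$ is

$$t_j(h)=\operatorname{tm}\big(\Xi_j^*Z_{jj}-\operatorname{diag}(h(\theta_k))_{k\in I_j}\big).\tag{9}$$

**Algorithm 1: Eigenvalue-trimmed data-driven representation**

*Input:* record length $T$, model length $\ell$, number of iterations $i_{\max}$. *Output:* $\tilde G$.

1. Apply the input (5) with the parameters (8), and form $Z$. Set $h^{(0)}=0$.
2. For $i=0,\dots,i_{\max}-1$:
   - compute $t_j(h^{(i)})$ for all $j$;
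   - compute $p^{(i)}\in\arg\min_{p\in\mathcal F_\ell}\max_j|p(\varphi_j)-t_j(h^{(i)})|$;
   - set $h^{(i+1)}=h^{(i)}+p^{(i)}$.
3. Return $\tilde G=G(h^{(i_{\max})})$.

One iteration solves $2J$ Hermitian eigenvalue problems and one second-order cone program. The algorithm uses neither $m$ nor $\sigma$.

**Theorem 3.3.** *Consider any stable plant (1) under Assumption 1, and let $0<\delta<1$. If $b\ge\max\{8m',\,2\log(2J/\delta)\}$, then with probability at least $1-\delta$, for all $i$ and $N$,*

$$\|G(h^{(i)})-G\|_2\le2^{-i}\|g^{[\ell]}\|_\infty+114\,\sigma\sqrt{\frac{\log(8J/\delta)}b}+8\beta_\ell .\tag{10}$$

*In particular, let $g\in\mathcal F_n$, $\ell=n\ge3$ and $T\ge\mathsf Cn(m+\log(n/\delta))$. Then the error is at most $2^{-i}\|g\|_\infty+\mathsf C\sigma\sqrt{n\log(n/\delta)/T}$.*

*Proof.* By Lemma 3.1, the event

$$\Omega=\big\{\|W_{I_j}\|_F\le2\sigma\sqrt b\ \text{ for all }j\big\}\tag{11}$$

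has probability at least $1-Je^{-b/2}\ge1-\delta/2$. Condition on a noise realisation in $\Omega$. Since $\operatorname{rank}L_{jj}\le b/8$,

$$s_{b/4}(L_{jj}+W_{jj})\le s_{b/8}(W_{jj})\le\frac{2\sigma\sqrt b}{\sqrt{b/8}}=\sqrt{32}\,\sigma .$$

The phases are independent of $L+W$. By Lemma 3.2 and a union bound, with probability at least $1-\delta/2$,

$$|\operatorname{tm}(\Xi_j^*(L_{jj}+W_{jj}))|\le\eta:=4\sqrt{32}\,\sigma\sqrt{\log(8J/\delta)/b}\qquad\text{for all }j .$$

The rest of the argument is deterministic. Let $e=g^{[\ell]}-h^{(i)}$. By Bernstein's inequality $\|e'\|_\infty\le\ell\|e\|_\infty$, we have $|e(\theta)-e(\varphi_j)|\le\frac\pi{24}\|e\|_\infty$ on arc $j$. Hence (6) and (7) give

$$|t_j(h^{(i)})-e(\varphi_j)|\le\eta':=\eta+\sqrt2\Big(\beta_\ell+\frac\pi{24}\|e\|_\infty\Big).$$

Since $e$ is a candidate in the minimisation, $|p^{(i)}(\varphi_j)-e(\varphi_j)|\le2\eta'$ for all $j$. The modulus of $e-p^{(i)}$ is even in $\theta$, so a second use of Bernstein's inequality gives

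$$\|e-p^{(i)}\|_\infty\le\frac{2\eta'}{1-\pi/24}\le\frac12\|e\|_\infty+\frac52\eta+\frac72\beta_\ell .$$

By induction, $\|g^{[\ell]}-h^{(i)}\|_\infty\le2^{-i}\|g^{[\ell]}\|_\infty+5\eta+7\beta_\ell$. Adding $\|g-g^{[\ell]}\|_\infty\le\beta_\ell$ proves (10). ∎

**Remark 1.** The amplitude of the disturbance, its poles and the initial state do not appear in (10). If $\sigma=0$ and the plant is FIR, the iterates converge to the exact $G$. For a general stable plant, $\beta_\ell$ decays geometrically in $\ell$.

### 3.3. Disturbances of intermediate order

When $m\ge b$, every block $L_{jj}$ may have full rank, and trimming alone no longer works. The off-diagonal entries of $Z$ can then be used to confine the disturbance to a few bands. The next lemma bounds the cost of losing those bands.

**Lemma 3.4.** *Divide the circle into $24n$ equal closed arcs, and let $q$ be a trigonometric polynomial of degree at most $n$. Suppose that every arc, with $\nu\le n$ exceptions, contains a point where $|q|\le1$. Then $\|q\|_\infty\le3\cdot131^\nu$.*

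*Proof.* Let $|q|$ attain its maximum at $\theta^*$. In each exceptional arc choose a point $\vartheta_a$ farthest from $\theta^*$. Order the circular distances to $\theta^*$ as $\delta_1\le\dots\le\delta_\nu\le\pi$. The first $a$ arcs lie within distance $\delta_a$ of $\theta^*$, so $\delta_a\ge a\pi/(24n)$. Put

$$k_a=\min\{\lfloor n/\nu\rfloor,\lfloor\pi/\delta_a\rfloor\},\qquad Q(\theta)=\prod_{a=1}^\nu\frac{1-e^{\mathrm ik_a(\theta-\vartheta_a)}}2,$$

with $Q=1$ if $\nu=0$. Since $k_a\delta_a\le\pi$ and $\lfloor x\rfloor\ge x/2$ for $x\ge1$, the modulus of the $a$-th factor at $\theta^*$ satisfies

$$\sin\frac{k_a\delta_a}2\ge\frac{k_a\delta_a}\pi\ge\frac a{48\nu}.$$

Thus $|Q(\theta^*)|\ge\nu!/(48\nu)^\nu\ge131^{-\nu}$.

Also $|Q|\le1$, so every arc contains a point where $|qQ|\le1$. The product $qQ$ has degree at most $2n$, and Bernstein's inequality gives $\|qQ\|_\infty\le1+\frac\pi6\|qQ\|_\infty$. Hence $\|qQ\|_\infty\le3$. Evaluating at $\theta^*$ finishes the proof. ∎

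The estimators in the next two theorems select points from semialgebraic sets, so the selections can be made measurable.

**Theorem 3.5.** *If $T\ge\mathsf C(m+n\log n)$, then $R\le\mathsf C\sqrt{n\log n/T}\;e^{\mathsf Cmn/T}$.*

*Proof.* Use (8) with $\ell=n$, so that $E=0$ and $\operatorname{rank}L\le m$. The event $\Omega$ in (11) has probability at least $7/8$. Condition on a noise realisation in $\Omega$.

*Step 1: reduction to a diagonal matrix.* Using only the off-diagonal entries of $Z$, select $\hat L$ and $\hat W$ such that

$$\operatorname{rank}\hat L\le m,\qquad\|\hat W_{I_j}\|_F\le2\sigma\sqrt b\ \text{ for all }j,\qquad \hat L+\hat W=Z\ \text{ off the diagonal}.$$

The pair $(L,W)$ shows that this is possible. Then

$$Z-\hat L-\hat W=\operatorname{diag}(g(\theta_k)\xi_k+\zeta_k),\qquad\operatorname{diag}(\zeta_k)=(L-\hat L)+(W-\hat W).$$

By (6), the off-diagonal entries of $Z$ do not depend on the phases. Hence neither does $\zeta$.

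*Step 2: few bands are lost.* Call a band bad if $|\zeta_k|>12\sigma$ for at least $b/4$ of its indices. Suppose that $\nu$ bands are bad. The corresponding rows of $\operatorname{diag}(\zeta_k)$ form a matrix with at least $\nu b/4$ singular values above $12\sigma$. This matrix is within Frobenius distance $4\sigma\sqrt{\nu b}$ of a matrix of rank at most $2m$. The Eckart–Young theorem gives

$$144(\nu b/4-2m)\le16\nu b,$$

so $\nu\le\nu_0:=\lfloor15m/b\rfloor$.

*Step 3: the fit.* Define $t_j(h)$ by (9), with $Z-\hat L-\hat W$ in place of $Z$. Put $\eta=48\sigma\sqrt{\log(32J)/b}$. By Lemma 3.2, with probability at least $7/8$ we have $|t_j(g)|\le\eta$ on every band that is not bad. On this event, we can select $\hat g\in\mathcal F_n$ with $|t_j(\hat g)|\le\eta$ on all but at most $\nu_0$ bands. Return $G(\hat g)$, and let $e=g-\hat g$.

On all but at most $2\nu_0$ bands, $|t_j(\hat g)-t_j(g)|\le2\eta$. The trimmed mean of real numbers is monotone and commutes with shifts. Therefore $\operatorname{Re}(t_j(\hat g)-t_j(g))$ lies between the minimum and the maximum of $\operatorname{Re}e(\theta_k)$ over $k\in I_j$. By continuity, each such arc contains a point where $|\operatorname{Re}e|\le2\eta$, and so does its mirror image. The same holds for $\operatorname{Im}e$.

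By the hypothesis on $T$, we have $4\nu_0\le\mathsf Cmn/T\le n$. Lemma 3.4 applied to $\operatorname{Re}e$ and $\operatorname{Im}e$ gives $\|e\|_\infty\le12\eta\cdot131^{4\nu_0}$, which is the claimed bound. ∎

### 3.4. Disturbances of high order

To reach orders close to $T/2$ with the correct exponent, we minimise the numerical rank of the residual Hankel matrix. The analysis needs an eigenvalue-counting bound in the spirit of Wegner (1981) and Minami (1996). For $\zeta=\zeta_1+\mathrm i\zeta_2$, let

$$S(\zeta)=\begin{bmatrix}\zeta_1&\zeta_2\\\zeta_2&-\zeta_1\end{bmatrix}.$$

**Lemma 3.6.** *Let $M=M_0+\bigoplus_{k=1}^\nu S(\zeta^{(k)})$, where $M_0$ is a fixed real symmetric matrix. Let the $\zeta^{(k)}$ be independent and uniform on centred discs of radii at least $a>0$. For $\tau>0$ and an integer $p\ge1$, the probability that $M$ has at least $2p$ eigenvalues in $[-\tau,\tau]$ is at most $(\mathsf C\nu^3\tau/a)^{p/2}$.*

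*Proof.* We first show that, for $\zeta$ uniform on the unit disc and any complex symmetric $2\times2$ matrix $\Sigma$,

$$\mathbb P\big(s_2(S(\zeta)+\Sigma)\le x\big)\le\mathsf C\sqrt x .\tag{12}$$

Write $\Sigma=\begin{bmatrix}z_0+z_1&z_2\\z_2&z_0-z_1\end{bmatrix}$. The determinant of $S(\zeta)+\Sigma$ is

$$q(\zeta_1,\zeta_2)=z_0^2-(\zeta_1+z_1)^2-(\zeta_2+z_2)^2 .$$

Let $\gamma\ge1$ be the largest modulus of a coefficient of $q$. Then $|z_1|,|z_2|\le\gamma/2$ and $|z_0|^2\le\frac32\gamma^2$, so $\|S(\zeta)+\Sigma\|_2\le4\gamma$. The event in (12) therefore implies $|q|\le4\gamma x$.

By equivalence of norms, the real or the imaginary part $q_0$ of $q$ has $\sup|q_0|\ge\mathsf c\gamma$ on the disc. For a real quadratic polynomial on a planar convex body, the inequality of Brudnyi and Ganzburg (1973) bounds the relative area of $\{|q_0|\le y\sup|q_0|\}$ by $8\sqrt y$. This proves (12).

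Now suppose that $M$ has an eigenvalue in $[-\tau,\tau]$. Then $\operatorname{Im}\operatorname{tr}(M-\mathrm i\tau I)^{-1}\ge1/(2\tau)$. So for some $k$, the $k$-th diagonal $2\times2$ block of the resolvent has norm at least $1/(4\nu\tau)$. Call this event $\mathcal E_k$.

By the Schur complement formula, this block equals $(S(\zeta^{(k)})+\Sigma_k)^{-1}$, where $\Sigma_k$ is complex symmetric and does not depend on $\zeta^{(k)}$. By (12) and scaling, $\mathcal E_k$ has probability at most $\mathsf C\sqrt{\nu\tau/a}$, conditionally on the other variables.

If $M$ has at least $2p$ eigenvalues in $[-\tau,\tau]$, then by interlacing, deleting block row and block column $k$ leaves at least $2p-2$ of them. The remaining matrix has the same form and does not depend on $\zeta^{(k)}$. A union bound over $k$ and induction on $p$ give the bound $(\mathsf C\nu\sqrt{\nu\tau/a})^p$. ∎

**Theorem 3.7.** *Let $P$ be the largest even integer with $n+2P\le T$, and let $K\ge2$ be an integer. If $m+(4K+1)n<P$, then*

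$$R\le\mathsf CT^9\rho(\mu)^{nK/(K-1)},\qquad\text{where }\mu=\frac{m+(4K+1)n}P .$$

*Proof.* Use (5) with $\ell=n$ and with $\xi_k$ uniform on the unit disc. Put $\tau=3\sigma\sqrt P$ and $\rho=\rho(\mu)$. Choose $\hat g\in\mathcal F_n$ to minimise the number of singular values of $Z-\operatorname{diag}(\hat g(\theta_k)\xi_k)$ that exceed $\tau$.

By Lemma 3.1 and Markov's inequality, $\|W\|_2\le\tau$ with probability at least $8/9$. On this event the minimum is at most $m$, as the candidate $g$ shows. Round $g-\hat g$ to a point $h$ of the lattice $(\tau/n)\mathbb Z^n$, so that $\|g-\hat g-h\|_\infty\le\tau$. Then

$$s_{m+1}\big(L+\operatorname{diag}(h(\theta_k)\xi_k)\big)\le3\tau .\tag{13}$$

It suffices to show that, with probability at least $9/10$, no large lattice point satisfies (13).

*Step 1: a fixed $h\ne0$.* Theorem 1.2 of Tikhonov and Yuditskii (2020) states the following. If a polynomial of degree at most $k$ is bounded by $1$ on the unit circle outside a set of measure at most $s\in(0,2\pi)$, then it is bounded by $\mathsf T_k(\sec(s/4))$ on the whole circle.

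Put $a=\|h\|_\infty\rho^{-n}$. By this theorem and (4), the set $\{\theta:|h(\theta)|>a\}$ has measure greater than $2\pi\mu$. It is either the whole circle or a union of fewer than $n$ arcs. Hence it contains at least $\mu P-n=m+4Kn$ of the frequencies $\theta_k$, and these come in conjugate pairs.

The matrix in (13) has the same singular values as the real symmetric matrix $P^{-1/2}H(d+h*u)$. In the orthonormal basis $\sqrt2\operatorname{Re}f_k,\,-\sqrt2\operatorname{Im}f_k$ with $k<P/2$, the latter is a fixed matrix plus $\bigoplus_kS(h(\theta_k)\xi_k)$. Compress it to the blocks with $|h(\theta_k)|>a$. Under (13), the compression has at least $4Kn$ eigenvalues in $[-3\tau,3\tau]$. Lemma 3.6 with $p=2Kn$ gives an absolute constant $C_1\ge1$ such that

$$\mathbb P\big(h\text{ satisfies (13)}\big)\le\big(C_1P^3\rho^n\tau/\|h\|_\infty\big)^{Kn}.$$

*Step 2: union bound.* Let $X=(120C_1P^4\rho^n)^{K/(K-1)}$. Each coefficient of $h$ is bounded by $\|h\|_\infty$. So at most $(6n2^jX)^n$ lattice points satisfy $2^jX\le\|h\|_\infty/\tau<2^{j+1}X$. The probability that (13) holds for some lattice point with $\|h\|_\infty\ge X\tau$ is therefore at most

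$$\sum_{j\ge0}\Big[6n\,2^jX\Big(\frac{C_1P^3\rho^n}{2^jX}\Big)^K\Big]^n=\sum_{j\ge0}\Big[\frac{6n\,2^{-j(K-1)}}{(120P)^K}\Big]^n\le\sum_{j\ge0}\frac{2^{-j}}{20}=\frac1{10}.$$

Thus $\|g-\hat g\|_\infty\le(X+1)\tau$ with probability at least $1-\frac19-\frac1{10}>\frac34$. Since $K/(K-1)\le2$, the claim follows. ∎

## 4. Lower bounds and the minimax error

In this section $x(0)=0$, and the input law is arbitrary subject to Assumption 2. For a set $\Theta=-\Theta$ of frequencies modulo $2\pi$, let $\mathcal V_\Theta\subset\mathbb R^T$ be the space of real sequences

$$v(t)=\sum_{\theta\in\Theta}(a_\theta+b_\theta t)e^{\mathrm i\theta t}.$$

The next lemma shows that a disturbance of order $|\Theta|$ masks this whole space, although its dimension can be $2|\Theta|$.

**Lemma 4.1.** *Let $|\Theta|\le m$, and let $g_+,g_-\in\mathcal F_n$ satisfy*

$$\mathbb E\operatorname{dist}\big((g_+-g_-)*u,\ \mathcal V_\Theta\big)^2\le\sigma^2/4 .$$

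*Then there is a prior on $\mathcal D_m$ under which the laws of the record for $g_+$ and $g_-$ have total variation distance at most $1/3$. Consequently, no procedure with this input law attains a level $\varepsilon$ with $\varepsilon\sigma<\|g_+-g_-\|_\infty/3$.*

*Proof.* First replace $d$ by a centred Gaussian vector $v\in\mathcal V_\Theta$ with variance $\lambda^2$ in every direction of $\mathcal V_\Theta$. With $z=(g_+-g_-)*u$, the Kullback–Leibler divergence between the two records is at most

$$\frac{\mathbb E\operatorname{dist}(z,\mathcal V_\Theta)^2}{2\sigma^2}+\frac{\mathbb E\|z\|_2^2}{2\lambda^2}.$$

Fix $\lambda$ so large that this is at most $1/7$. By Pinsker's inequality, the total variation distance is at most $\sqrt{1/14}<1/3$.

Choose conjugate-symmetric coefficients $a_\theta,b_\theta$ that depend linearly on $v$, and define

$$d_{\Lambda,v}(t)=\sum_{\theta\in\Theta}(\Lambda+a_\theta)\,e^{(\mathrm i\theta+b_\theta/\Lambda)t}.$$

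This sequence belongs to $\mathcal D_m$, and $d_{\Lambda,v}-d_{\Lambda,0}\to v$ as $\Lambda\to\infty$. Subtracting the deterministic signal $d_{\Lambda,0}$ from both records does not change their distance. Replacing $v$ by $d_{\Lambda,v}-d_{\Lambda,0}$ changes each law, in total variation, by at most

$$\mathbb E\min\{1,\ \|d_{\Lambda,v}-d_{\Lambda,0}-v\|_2/\sigma\},$$

which tends to zero. So the law of $d_{\Lambda,v}$ is the required prior when $\Lambda$ is large.

Finally, if $\varepsilon\sigma<\|g_+-g_-\|_\infty/3$, the two success events are disjoint by (3). If each had probability at least $3/4$ under its own plant, the distance would be at least $1/2$. ∎

The hard plants are built from the window of Dolph (1946),

$$\psi_{k,\mu}(\theta)=e^{-\mathrm ik\theta/2}\,\mathsf T_k\Big(\frac{\cos(\theta/2)}{\cos(\pi\mu/2)}\Big),$$

which belongs to $\mathcal F_{k+1}$. By (4),

$$|\psi_{k,\mu}(\theta)|\le1\ \text{ for }\pi\mu\le|\theta|\le\pi,\qquad\|\psi_{k,\mu}\|_\infty=\psi_{k,\mu}(0)\ge\tfrac12\rho(\mu)^k\ge\tfrac12e^{\pi\mu k/2}.\tag{14}$$

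The first bound below is the known disturbance-free rate (compare Tu et al., 2017). We include a proof that covers random inputs.

**Theorem 4.2.** *Let $P_1=\lceil(T+n)/2\rceil$. Then*

$$R\ge\tfrac18\sqrt{n\log(2n)/T}\qquad\text{for all }m,\tag{15}$$

$$R\ge\tfrac1{34}\sqrt{n/T}\;e^{mn/(13T)}\qquad\text{for }2\le m\le T,\tag{16}$$

$$R\ge\frac{\rho(m/P_1)^{n-1}}{24n^2\sqrt T}\qquad\text{for }1\le m<P_1 .\tag{17}$$

*Proof of (15).* Take $d=0$. Let $\phi_1,\dots,\phi_n$ be the real orthonormal Fourier basis of $\mathbb R^n$. Consider the $2n$ plants $\pm\alpha\phi_j$, where $\alpha^2=\sigma^2\log(2n)/(4T)$.

Since $\sum_j\|\phi_j*u\|_2^2\le n\|u\|_2^2$, their average divergence from the zero plant is at most $\frac18\log(2n)$. By Fano's inequality, every test between them has average error probability at least $\frac78-\frac{\log2}{\log6}>\frac14$.

A difference of two of these plants has Euclidean norm at least $\sqrt2\alpha$ and at most four nonzero discrete Fourier coefficients. By Parseval's identity and (3), the lifted matrices are at least $\alpha\sqrt n/2$ apart. Hence $R\sigma\ge\alpha\sqrt n/4$.

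*Proof of (16).* Put $p=\lfloor(m+2)/4\rfloor\ge m/5$, $\mu=p/T$ and $k=\lfloor(n-1)/2\rfloor\ge n/4$. Let $\chi\in\mathcal F_n$ be the convolution of $\psi_{k,\mu}$ with the moving average of length $n-k\ge n/2$.

Use the discrete Fourier transform on the $2T$ frequencies $\pi l/T$, which is long enough to represent the full convolution with $u$. By (14) and Parseval's identity,

$$\frac1{2T}\sum_{\text{grid }\theta:\ |\theta|\ge\pi\mu}|\chi(\theta)|^2\le\frac2n .$$

Let $\chi_\varphi(\theta)=\chi(\theta-\varphi)$, and average over all grid frequencies $\varphi$. For some $\varphi$, the expected energy of $\chi_\varphi*u$ at the grid frequencies of circular distance at least $\pi\mu$ from $\varphi$ is at most $2T/n$. Let $\Theta$ consist of the other $2p-1$ grid frequencies and their negatives. Then $|\Theta|\le m$.

Let $h\in\mathcal F_n$ be the real or the imaginary part of the coefficient sequence of $\chi_\varphi$, whichever has the larger norm $\|\cdot\|_\infty$. Then

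$$\|h\|_\infty\ge\tfrac12\chi(0)\ge\tfrac14e^{\pi mn/(40T)},\qquad\mathbb E\operatorname{dist}(h*u,\mathcal V_\Theta)^2\le2T/n .$$

Apply Lemma 4.1 with $g_+-g_-=\sigma\sqrt{n/(8T)}\,h$.

*Proof of (17).* Let $\mu=m/P_1$, $\psi=\psi_{n-1,\mu}$ and $\Theta=\{2\pi l/P_1:|l|<m/2\}$. Extend $u$ by zeros and index it by $s=t+n-1\in[0,2P_1)$. On this window,

$$u(s)=a(s)+s\,b(s),$$

where $a$ and $b$ are the $P_1$-periodic sequences given for $0\le s<P_1$ by

$$b(s)=\frac{u(s+P_1)-u(s)}{P_1},\qquad a(s)=u(s)-s\,b(s).$$

Over one period, $\|a\|_2\le\sqrt5\|u\|_2$ and $\|b\|_2\le\sqrt2\|u\|_2/P_1$. At the observed times,

$$(\psi*u)(s)=(\psi*a)(s)+s\,(\psi*b)(s)-(\psi^\sharp*b)(s),\qquad\psi^\sharp_l=l\psi_l .$$

The harmonics of $a$ and $b$ in $\Theta$ contribute an element of $\mathcal V_\Theta$. At all other harmonics $|\psi|\le1$ by (14). At these harmonics, the bounds $|\mathsf T_k'|\le k^2$ on $[-1,1]$ and $\cos(\pi\mu/2)\ge1/P_1$ also give $|\psi^\sharp|=|\psi'|\le P_1n^2/2$. Applying Parseval's identity over two periods to each of the three terms,

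$$\operatorname{dist}(\psi*u,\mathcal V_\Theta)\le(\sqrt{10}+4+n^2)\|u\|_2\le2n^2\|u\|_2 .$$

Apply Lemma 4.1 with $g_+-g_-=\sigma\psi/(4n^2\sqrt T)$, and use (14). ∎

Combining the two sections gives the main result.

**Theorem 4.3.** *Under Assumptions 1 and 2, the minimax noise gain over $\mathcal F_n$ has the following properties.*

*(a) If $T\ge\mathsf C(m+n\log n)$, then*

$$\mathsf c\sqrt{\frac nT}\Big(\sqrt{\log n}+e^{\mathsf cmn/T}\Big)\le R\le\mathsf C\sqrt{\frac{n\log n}T}\;e^{\mathsf Cmn/T}.$$

*(b) $R=\infty$ if $T\le2m$, and $R<\infty$ if $T\ge2m+21n$.*

*(c) Along any sequence with $m/n\to\infty$, $mn/(T\log T)\to\infty$ and $\limsup2m/T<1$,*

$$\log R=(1+o(1))\;n\log\tan\Big(\frac\pi4+\frac{\pi m}{2T}\Big).$$

*If in addition $m=o(T)$, then $\log R=(\pi+o(1))\,mn/T$.*

*Proof.* Part (a) follows from Theorem 3.5, (15) and (16). For $m\le1$, the bound (15) alone suffices.

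For (b), let $T\le2m$ and $\Theta=\{2\pi l/m:0\le l<m\}$. Every sequence of length $T$ has the form $a(t)+t\,b(t)$ with $m$-periodic $a$ and $b$. So $\mathcal V_\Theta=\mathbb R^T$, and Lemma 4.1 applies to every pair of plants. The second claim is Theorem 3.7 with $K=2$.

For (c), note that $n\to\infty$ and $n=o(T)$. For fixed $K$, the arguments of $\rho$ in (17) and in Theorem 3.7 are both $(1+o(1))2m/T$. By (4), the corresponding values of $\log\rho$ are $(1+o(1))\log\rho(2m/T)$. The polynomial factors are negligible, because $n\log\rho(2m/T)\ge\pi mn/T\gg\log T$. Hence the ratio $\log R/(n\log\rho(2m/T))$ has lower limit at least $1$ and upper limit at most $K/(K-1)$. Let $K\to\infty$. ∎

**Remark 2.** The proof of (16) uses only sequences with $b_\theta=0$, which already lie in $\mathcal D_m$. So (16) also holds for undamped sinusoids whose frequencies are revealed to the estimator. The bound (17) uses the fact that the poles are unknown. This doubles the width of the masked band and accounts for the factor $2$ in $\rho(2m/T)$.

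## 5. ILC design

Consider the classical data-driven ILC of Wang et al. (2023), written with a general learning gain $\Gamma$:

$$u_{j+1}=\Pi_{\mathcal Q}(u_j+\Gamma e_j),\qquad e_j=r-(Gu_j+c+d_j).\tag{18}$$

Here $j$ is the trial index and $\Pi_{\mathcal Q}$ is the projection onto the input box $\mathcal Q$.

**Assumption 3.** There is $u^*\in\mathcal Q$ with $Gu^*+c=r$, and the online disturbances satisfy $\|d_j\|_2\le\sqrt N\bar d$.

The first theorem combines Theorem 3.3 with a standard contraction argument (compare Liao-McPherson et al., 2022).

**Theorem 5.1.** *Let Assumptions 1 and 3 hold. Let $g\in\mathcal F_n$ with $n\ge3$ and $\gamma=s_N(G)>0$, and put $\kappa=\|G\|_2/\gamma$. Suppose that*

$$T\ge\mathsf Cn\big(m+(1+\sigma^2/\gamma^2)\log(n/\delta)\big).$$

*Run Algorithm 1 with $\ell=n$ and $i_{\max}\ge\log_2(8\|g\|_\infty/\gamma)$, and set $\Gamma=\tilde G^T/\|\tilde G\|_2^2$. Then with probability at least $1-\delta$, we have $\|I-\Gamma G\|_2\le q:=1-1/(7\kappa^2)$ and*

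$$\|u_j-u^*\|_2\le q^j\|u_0-u^*\|_2+7\kappa^2\sqrt N\bar d/\|\tilde G\|_2\qquad\text{for all }j .$$

*Proof.* By Theorem 3.3, $\|\tilde G-G\|_2\le\gamma/4$ with probability at least $1-\delta$. On this event, $\langle\tilde Gv,Gv\rangle\ge\frac34\|Gv\|_2^2$ for all $v$. Therefore

$$\|v-\Gamma Gv\|_2^2\le\|v\|_2^2-\frac{2\langle\tilde Gv,Gv\rangle-\|Gv\|_2^2}{\|\tilde G\|_2^2}\le\Big(1-\frac{\gamma^2}{2\|\tilde G\|_2^2}\Big)\|v\|_2^2 .$$

Since $\|\tilde G\|_2\le\frac54\|G\|_2$, this gives $\|I-\Gamma G\|_2\le q$. The projection in (18) is nonexpansive and fixes $u^*$, so

$$\|u_{j+1}-u^*\|_2\le q\|u_j-u^*\|_2+\sqrt N\bar d/\|\tilde G\|_2 .$$

Summing the geometric series finishes the proof. ∎

A learning gain may contract even when the model behind it is inaccurate, so Theorem 4.3 does not by itself limit ILC. The next theorem shows that the product $mn$ is nevertheless necessary, up to a logarithm, however the gain is computed from the offline record.

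**Theorem 5.2.** *Let $3\le n\le T$, $m\le T$, $0<\sigma\le1$ and $mn\ge\mathsf CT\log(T/\sigma)$. There are two plants in $\mathcal F_n$, whose lifted matrices have condition number at most $52$ for every $N$, with the following property. For every input law satisfying Assumption 2 and every map $(u,\tilde y)\mapsto\Gamma\in\mathbb R^{N\times N}$, one of the two plants and some $d\in\mathcal D_m$ give*

$$\mathbb P\Big(\|I-\Gamma G\|_2\ge1-54\sqrt{n/N}\Big)\ge1/3 .$$

*Proof.* The hypothesis forces $m$ and $n$ to exceed a large constant. Put $k=\lfloor(n-4)/12\rfloor$, $\mu=m/(4T)$ and

$$\chi(\theta)=\frac{e^{-\mathrm i\theta}\,\psi_{k,\mu}(4\theta)}{\sqrt3\,\psi_{k,\mu}(0)},\qquad g_\pm(\theta)=(1\pm\chi(\theta))^3 .$$

Then $g_\pm\in\mathcal F_n$ and $G_\pm=(I\pm G(\chi))^3$. The singular values of $G_\pm$ lie between $(1-3^{-1/2})^3>2/27$ and $(1+3^{-1/2})^3$. The ratio of these two bounds is less than $52$.

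Let $\Theta$ be the set of grid frequencies $\theta=\pi l/T$ with $4\theta\in(-\pi\mu,\pi\mu)$ modulo $2\pi$. Then $|\Theta|\le2\mu T+4\le m$. At the other grid frequencies, (14) gives

$$|g_+-g_-|\le7|\chi|\le9e^{-\pi\mu k/2}\le\frac{\sigma}{2\sqrt T}.$$

By Parseval's identity, Lemma 4.1 applies. It remains to show that no gain contracts well for both plants.

Suppose that $\|I-\Gamma G_\pm\|_2\le q\le1$ for both signs. Then $\|\Gamma\|_2\le27$, and $\bar G=(G_++G_-)/2$ satisfies $\|I-\Gamma\bar G\|_2\le q$. The frequency response of $\bar G$ is $1+3\chi^2$, which is bounded by $2$ and vanishes at $\pi/2$.

For $v=(e^{\mathrm i\pi t/2})_{t<N}$, only the first $n-1$ entries of $\bar Gv$ can be nonzero. By causality, $\|\bar Gv\|_2\le2\sqrt n$. Therefore

$$(1-q)\sqrt N\le\|\Gamma\bar Gv\|_2\le54\sqrt n .$$

The two events $\{\|I-\Gamma G_\pm\|_2<1-54\sqrt{n/N}\}$ are thus disjoint. By Lemma 4.1, one of them has probability at most $2/3$ under its own plant and the prior. The same then holds for some fixed $d\in\mathcal D_m$. ∎

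## 6. Illustrative example

The numbers in this section are evaluations of the bounds above; no simulation is involved.

Take a plant with $n=200$ taps, a disturbance of order $m=1000$ and a record of length $T=10^4$. The record is more than eight times as long as the combined order $n+m$. Since $T\ge2m+21n=6200$, the noise gain $R$ is finite. Without the disturbance, it would be of the order of $\sqrt{n\log n/T}\approx0.33$. With the disturbance, (4) and (17) with $P_1=5100$ give

$$R\ge\frac{\exp(199\pi\cdot1000/10200)}{24\cdot200^2\cdot100}>4\times10^{18}.$$

In the worst case, even noise of level $10^{-16}$ therefore produces an error of several hundred, for every admissible input law and every estimator.

## 7. Conclusion

For FIR plants, power-limited open-loop inputs and input-independent disturbances, the cost of a structured output disturbance is governed by the ratio $mn/T$. While this ratio is small and $T\gtrsim n\log n$, eigenvalue trimming removes a disturbance of any amplitude and unknown order at no cost in rate. Beyond that range, the minimax error grows exponentially, and the exponent is known exactly in the regime of Theorem 4.3(c). Up to logarithms, the same ratio decides whether a uniformly contractive learning gain can be computed from the record.

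Three points remain open. The constants in Algorithm 1 were chosen for short proofs and are conservative. The estimators of Sections 3.3 and 3.4 involve rank constraints, and we do not know whether their rates can be attained efficiently. Finally, the two sides of Theorem 4.3(a) differ in the constant in the exponent and by a factor of at most order $\sqrt{\log n}$.
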